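# A backward stable algorithm for the Schur-form restricted singular value decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the generalized Schur form of the restricted singular value decomposition (RSVD) of a triplet of real $n\times n$ matrices can be computed backward stably in working precision. The computed factors are close to an exact Schur form of a single nearby triplet, and the computed diagonal matrix is exact for that triplet. All errors are bounded normwise by a polynomial in $n$ times the unit roundoff $\epsilon$, whatever the ranks and condition numbers, and the cost is $O(n^3\log(1/\epsilon))$. We assume no overflow or underflow, an $\epsilon$ below an inverse polynomial in $n$, and the usual backward stable routines for the QR, singular value, and CS decompositions. We also settle the question that Zwaan's stability theorem for $2\times2$ triangular triplets $(A,B,C)$ left open. His algorithm with a fixed swap tolerance is backward stable for $A$ in working precision. Without the swap it can have a backward error of order one.

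## 1 Introduction

The restricted singular value decomposition (RSVD) of Zha [18] and De Moor and Golub [6] extends the singular value decomposition (SVD) to a matrix triplet $(A,B,C)$. If the matrices are square and $A$ is nonsingular, the restricted singular values are the reciprocals of the singular values of $CA^{-1}B$. Zwaan [20] proposed to represent the RSVD by a generalized Schur form. For such triplets it consists of orthogonal $P,Q,U,V$ for which

$$A'=P^TAQ,\qquad B'=P^TBU,\qquad C'=V^TCQ$$

are upper triangular and $C'(A')^{-1}B'=\Sigma$ is diagonal and nonnegative. The numerical difficulty is that rounding errors in the three factors can change their product completely.

Following Zha [19], Zwaan computes this form with an implicit Kogbetliantz iteration. His stability results concern its $2\times2$ kernel, which extends the one of Bai and Demmel [1] for pairs. The main theorem [20, Thm. 17] bounds the relative backward errors in $B$ and $C$ by $493\epsilon$, but says nothing about $A$. For $A$ he obtains the bound $(44.5+342\eta_{\max})\epsilon$, where the amplification factor $\eta_{\max}$ can be kept below $8\kappa(A)$ by a swap of columns [20, Thm. 20, Prop. 31]. His guarantee for $A$ therefore requires arithmetic with a unit roundoff of order $\epsilon/\kappa(A)$ [20, Thm. 32]. He leaves open whether an $O(\epsilon)$ bound holds in working precision, and he gives no stability theorem for $n>2$.

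Several other methods are relevant. Bojanczyk, Ewerbring, Luk, and Van Dooren [3] and Bojanczyk and Van Dooren [4] give different kernels for products of $2\times2$ triangular matrices. Chu, De Lathauwer, and De Moor [5] reduce the RSVD to a CS decomposition after a sequence of rank decisions. Drmač [8] uses nonorthogonal transformations to compute the restricted singular values, and Huang's recent software [13] aims at their high relative accuracy. Golub, Sølna, and Van Dooren [11] bidiagonalize products and quotients implicitly. G. W. Stewart [16], D. E. Stewart [15], and Bai, Lee, Li, and Xu [2] work with graded factorizations of long products, and the latter two papers obtain small backward errors in the factors. To our knowledge, no earlier analysis for general $n$ gives the triangular factors and an exactly diagonal product for one and the same nearby triplet, with bounds independent of conditioning.

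This work makes two contributions. The first, in Section 3, answers Zwaan's question for his own algorithms. The largest amplification factor in his bound can be replaced by the smallest one. Consequently, swap tolerance $4$ gives a relative backward error of at most $2800\epsilon$ in $A$. Without the swap, the error exceeds $1/5$ for a triplet with $\kappa(A)=4$.

The second and main contribution, Theorem 9, is a stability theorem for every $n$, under the standard assumptions listed in Section 2. It covers all three matrices and needs neither extra precision nor rank decisions. The algorithm behind it is not a Kogbetliantz iteration. Its diagonalization phase (Section 4) finds $U$, $V$, and $\Sigma$ with techniques close to those of [2, 5, 9]. Its triangularization phase (Section 5) is the new part, and finds $P$ and $Q$ without disturbing the diagonal product. Section 6 combines the two.

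Throughout, $\|\cdot\|$ is the 2-norm, $\kappa$ the corresponding condition number, and $|\cdot|$ the entrywise absolute value. Where a distinction is needed, computed quantities carry an overline. We write $X\sim Y$ if $X=YR$ for a nonsingular upper-triangular $R$.

## 2 Background and theory

We use the standard model of binary floating-point arithmetic [12, Ch. 2], including square roots, without overflow or underflow. Let $\lambda=\lceil\log_2(1/\epsilon)\rceil$. We write $x\lesssim y$ if $x\le p(n)y$ for a polynomial $p$ that depends on neither the data nor $\epsilon$. The symbol $O_n(y)$ denotes a quantity whose norm is $\lesssim y$, whereas $O(\cdot)$ hides only absolute constants.

We assume $\epsilon\le1/p_0(n)$ for a sufficiently large fixed polynomial $p_0$. In particular, each quantity below that is $\lesssim\lambda\epsilon$ is at most $\sqrt\epsilon$.

We rely on the following facts for matrices with dimensions at most $2n$, and count $O(n^3)$ operations for each decomposition.

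**Fact 1.** Matrix products satisfy $|\mathrm{fl}(XY)-XY|\lesssim\epsilon|X||Y|$ [12, Ch. 3].

**Fact 2.** Householder QR returns $\overline Q$ and $\overline R$ with $X=Q\overline R+O_n(\epsilon\|X\|)$, where $Q^TQ=I$ and $\overline Q=Q+O_n(\epsilon)$. The same holds for the RQ decomposition [12, Ch. 19].

**Fact 3.** The computed SVD satisfies $X=U\overline\Sigma V^T+O_n(\epsilon\|X\|)$, where $U$ and $V$ have orthonormal columns and are within $O_n(\epsilon)$ of the computed factors [14, Sec. 4.9].

**Fact 4.** Let $[X_1;X_2]$, with $n\times n$ blocks, be within $O_n(\epsilon)$ of a matrix with orthonormal columns. The computed CS decomposition satisfies
$$X_1=P_0\operatorname{diag}(c_i)Z_0^T+O_n(\epsilon),\qquad X_2=V_0\operatorname{diag}(s_i)Z_0^T+O_n(\epsilon).$$
Here $c_i,s_i\ge0$ are computed, and $P_0,V_0,Z_0$ are orthogonal and within $O_n(\epsilon)$ of the computed factors [10, Thm. 4.1].

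The next lemma lets us move errors past an ill-conditioned diagonal matrix. The device is familiar from convergence proofs for the QR algorithm [17, Ch. 8].

**Lemma 1.** *Below, $L$ and $L'$ are strictly lower triangular, and $S$ and $S'$ are upper triangular.*

1. *If $\|E\|_F\le1/2$, then $I+E=(I+L)(I+S)$ with $\|L\|_F,\|S\|_F\le2\|E\|_F$. There is also such a factorization in the opposite order.*
2. *If $X^TX=I+E$ with $\|E\|\le\sqrt\epsilon$, then $X=Q(I+S)$ with $Q^TQ=I$ and $\|S\|\lesssim\|E\|$.*
3. *If $D$ is diagonal, nonnegative, and nonincreasing, then for all $L$ and $S$ we have $DL=L'D$ and $SD=DS'$ with $|L'|\le|L|$ and $|S'|\le|S|$. If $D$ is nondecreasing instead, then $LD=DL'$ with $|L'|\le|L|$.*

*Proof.* Split a matrix as $F=L+S$. Since $\|LS\|_F\le\|F\|_F^2/2$, the map $F\mapsto E-LS$ sends the ball $\|F\|_F\le2\|E\|_F$ into itself. A fixed point gives the first assertion, and $F\mapsto E-SL$ gives the opposite order.

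For symmetric $E$, rescaling the rows of the upper-triangular factor gives the Cholesky factor of $I+E$. This proves the second assertion. For the third, each entry is multiplied by a ratio of entries of $D$ that is at most one, where $0/0=0$. ∎

## 3 The 2-by-2 RSVD in floating-point arithmetic

We first recall how Zwaan's algorithm RSVD22 [20, Alg. 2] treats $A$, omitting its two optional zeroings. The input consists of upper-triangular $2\times2$ matrices with $A$ nonsingular, and the output is lower triangular. Let
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad N=\operatorname{adj}(A)=J^TA^TJ.$$
If $c_{11}=b_{22}=0$, the algorithm takes $P=Q=J$ and commits no error in $A$. We exclude this case from now on.

The algorithm forms $\overline M=\mathrm{fl}(CNB)$ and computes its left and right singular vectors $\overline V$ and $\overline U$ with the LAPACK routine xLASV2. It may then multiply both by $J$ to reduce the rotation angles. With $\mathbf v=\overline V\mathbf e_1$ and $\mathbf u=\overline U\mathbf e_2$, define

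$$\begin{aligned}
\mathbf g&=\mathrm{fl}(C^T\mathbf v),&\mathbf k&=\mathrm{fl}(N^T\mathbf g),&\mathbf l&=\mathrm{fl}(B\mathbf u),&\mathbf h&=\mathrm{fl}(N\mathbf l),\\
\widehat{\mathbf g}&=|C|^T|\mathbf v|,&\widehat{\mathbf k}&=|N|^T\widehat{\mathbf g},&\widehat{\mathbf l}&=|B||\mathbf u|,&\widehat{\mathbf h}&=|N|\widehat{\mathbf l}.
\end{aligned}$$

Let $\eta_g$ be the computed value of $\|\widehat{\mathbf g}\|_1/\|\mathbf g\|_1$, with $\eta_g=\infty$ if $\mathbf g=0$. Define $\eta_h,\eta_k,\eta_l$ likewise. The rotations $P$ and $Q$ are determined by $\mathbf p=P\mathbf e_1$ and $\mathbf q=Q\mathbf e_2$:

- $\mathbf q\perp\mathbf g$ if $\eta_g\le\eta_h$, and $\mathbf q\parallel\mathbf h$ otherwise;
- $\mathbf p\perp\mathbf l$ if $\eta_l\le\eta_k$, and $\mathbf p\parallel\mathbf k$ otherwise.

The output $\overline A'$ is $\mathrm{fl}(\overline P^TA\overline Q)$ with its $(1,2)$ entry set to zero. Put
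$$\eta_{\max}=\max\{\min\{\eta_g,\eta_h\},\min\{\eta_k,\eta_l\}\},\qquad\eta_{\min}=\min\{\eta_g,\eta_h,\eta_k,\eta_l\}.$$
Then $\eta_{\max}<\infty$ by [20, Cor. 23].

The variant RSVD22-$\tau$ also considers the candidate $(\overline UJ,\overline VJ)$. It swaps to that candidate if $\eta_{\max}>\tau$ and the swap reduces $\eta_{\max}$. This is the rule described in the text before [20, Alg. 3]; the printed listing differs from it in Lines 6 and 7.

We use three first-order bounds from [1] and [20, Sec. 4.3]. First, $|\overline M-CNB|\le4\epsilon|C||N||B|$. Second, the entries of $\overline U$ and $\overline V$ have relative errors of at most $46.5\epsilon$ with respect to exact singular vectors of $\overline M$. Third, $\|\overline P-P\|,\|\overline Q-Q\|\le9\epsilon$.

**Theorem 2.** *For either candidate with $\eta_{\max}<\infty$, we have $\overline A'=P^T(A+\delta A)Q$ with $\|\delta A\|\le700\,\eta_{\min}\epsilon\|A\|$.*

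*Proof.* We suppress factors $1+O(\epsilon)$, whose constants do not depend on the $\eta$s. The errors in the two rotations and the two products give $\|\mathrm{fl}(\overline P^TA\overline Q)-P^TAQ\|\le26\epsilon\|A\|$. Hence
$$\|\delta A\|\le52\epsilon\|A\|+|\mathbf p^TA\mathbf q|.\tag{1}$$
We also have
$$\mathbf p^TA\mathbf q=(J\mathbf q)^TN(J\mathbf p),\qquad\mathbf k=(N+E_1)^T\mathbf g,\qquad\mathbf h=(N+E_2)\mathbf l,$$
where $|E_i|\le2\epsilon|N|$, and thus $\|E_i\|\le2\epsilon\|A\|$.

Suppose that $\mathbf q\perp\mathbf g$ and $\mathbf p\parallel\mathbf k$. Then $(J\mathbf q)^T(N+E_1)(J\mathbf p)=0$, so $|\mathbf p^TA\mathbf q|\le2\epsilon\|A\|$. If $\mathbf q\parallel\mathbf h$ and $\mathbf p\perp\mathbf l$, the same argument works with $E_2$.

For the two remaining cases, let
$$\mu=\widehat{\mathbf g}^T|N|\widehat{\mathbf l}=\widehat{\mathbf k}^T\widehat{\mathbf l}=\widehat{\mathbf g}^T\widehat{\mathbf h}.$$
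The errors in $\mathbf u$ and $\mathbf v$, in $\overline M$, and in $\mathbf g$ and $\mathbf l$ give
$$|\mathbf g^TN\mathbf l|\le(93+4+4)\epsilon\mu=101\epsilon\mu.\tag{2}$$
By triangularity, one entry of each vector is free of cancellation: $\widehat g_1=|g_1|$, $\widehat k_1=|k_1|$, $\widehat l_2=|l_2|$, and $\widehat h_2=|h_2|$. Expanding the inner products therefore gives
$$\mu\le\|\mathbf k\|_1\|\widehat{\mathbf l}\|_1+\|\widehat{\mathbf k}\|_1\|\mathbf l\|_1,\qquad
\mu\le\|\mathbf g\|_1\|\widehat{\mathbf h}\|_1+\|\widehat{\mathbf g}\|_1\|\mathbf h\|_1.\tag{3}$$
The two tests in the algorithm decide which term is larger in each sum.

Suppose that $\mathbf q\perp\mathbf g$ and $\mathbf p\perp\mathbf l$. Then $\eta_l\le\eta_k$ and $\eta_g\le\eta_h$, so (3) yields $\mu\le2\|\widehat{\mathbf k}\|_1\|\mathbf l\|_1$ and $\mu\le2\|\mathbf g\|_1\|\widehat{\mathbf h}\|_1$. Since $\|N\|_1,\|N\|_\infty\le\sqrt2\|A\|$, we obtain
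$$\mu\le2\sqrt2\min\{\eta_g,\eta_l\}\|A\|\|\mathbf g\|_1\|\mathbf l\|_1\le4\sqrt2\,\eta_{\min}\|A\|\|\mathbf g\|\|\mathbf l\|.$$
By (2),
$$|\mathbf p^TA\mathbf q|=\frac{|\mathbf g^TN\mathbf l|}{\|\mathbf g\|\|\mathbf l\|}\le572\,\eta_{\min}\epsilon\|A\|.$$

Finally, suppose that $\mathbf q\parallel\mathbf h$ and $\mathbf p\parallel\mathbf k$, and let $d=|\det A|$. We have $NAN=\det(A)N$, and direct multiplication shows that $|N||A||N|\le3d|N|$. With (2), this gives
$$|\mathbf k^TA\mathbf h|\le(101+12)\epsilon d\mu.$$
Now (3) yields $\mu\le2\|\mathbf k\|_1\|\widehat{\mathbf l}\|_1$ and $\mu\le2\|\widehat{\mathbf g}\|_1\|\mathbf h\|_1$. Moreover, $d\,\widehat{\mathbf l}\le|A|\widehat{\mathbf h}$ and $d\,\widehat{\mathbf g}\le|A|^T\widehat{\mathbf k}$. It follows as before that $d\mu\le4\sqrt2\,\eta_{\min}\|A\|\|\mathbf h\|\|\mathbf k\|$, so that $|\mathbf p^TA\mathbf q|\le640\,\eta_{\min}\epsilon\|A\|$.

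Since $\eta_{\min}\ge1$, inserting these bounds in (1) completes the proof. ∎

The advantage of $\eta_{\min}$ is that the swap controls it without any reference to $\kappa(A)$.

**Corollary 3.** *For $\tau\ge3$, RSVD22-$\tau$ satisfies $\|\delta A\|\le700\,\tau\epsilon\|A\|$ in working precision.*

*Proof.* If $B=0$ or $C=0$, one of the first two cases of the preceding proof applies and the claim follows. So suppose that both are nonzero.

The vectors $\mathbf g$ of the two candidates are, up to sign, the rows of $\mathrm{fl}(\overline V^TC)$. Up to a factor $1+O(\epsilon)$, one of them has norm at least $\|C\|_F/\sqrt2$, while $\|\widehat{\mathbf g}\|_1\le\sqrt2\|C\|_F$ for both. Thus at least one candidate has $\eta_g<3$. Likewise, at least one has $\eta_l<3$.

If the selected candidate had $\eta_{\min}>\tau$, the other would have both $\eta_g<3$ and $\eta_l<3$, and hence $\eta_{\max}<3$. This contradicts the selection rule. Theorem 2 now applies with $\eta_{\min}\le\tau$. ∎

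The swap cannot be omitted.

**Proposition 4.** *In IEEE double precision with rounding to nearest, let $y=49\cdot2^{60}$, $r=\mathrm{fl}(1/y)$, $\delta=2^{-118}$, and*
$$A=\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1&y\\0&\delta/4\end{bmatrix},\qquad C=\begin{bmatrix}\delta&-r\\0&1\end{bmatrix}.$$
*If $\overline A'$ is computed by RSVD22 and $\overline A'=P^T(A+\delta A)Q$ for any orthogonal $P$ and $Q$, then $\|\delta A\|>\|A\|/5$.*

*Proof.* We have $N=\operatorname{diag}(1,4)$ and $\overline M=\delta\begin{bmatrix}1&y\\0&1\end{bmatrix}$. When the off-diagonal entry is this large, xLASV2 returns the dominant left and right singular vectors $(1,\mathrm{fl}(\overline m_{22}/\overline m_{12}))$ and $(\mathrm{fl}(\overline m_{11}/\overline m_{12}),1)$. RSVD22 does not multiply by $J$, because $\max\{|u_{11}|,|v_{11}|\}=\max\{|u_{12}|,|v_{12}|\}=1$. Hence $\mathbf v=(1,r)$ and $\mathbf u=(-1,r)$, up to sign.

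Since $2^{58}\equiv23\pmod{49}$, we have $yr=1-23\cdot2^{-58}$ and $\mathrm{fl}(yr)=1-2^{-53}$. Therefore
$$\mathbf g=\mathbf k=(\delta,0),\qquad\mathbf l=(-2^{-53},\delta r/4),\qquad\mathbf h=(-2^{-53},\delta r).$$
Up to factors $1+O(\epsilon)$,
$$\eta_g=\tfrac{32}{49}2^{54},\qquad\eta_h=\eta_l=2^{54},\qquad\eta_k=\tfrac{128}{49}2^{54}.$$
The algorithm thus takes $\mathbf q\perp\mathbf g$ and $\mathbf p\perp\mathbf l$, so $|\overline Q|=I$ and $|\overline p_{11}|<2^{-130}$. After the $(1,2)$ entry is zeroed, the first row of $\overline A'$ has norm below $2^{-120}$. The smallest singular value of $A$ is $1$, so $\|\delta A\|\ge1-2^{-120}>\|A\|/5$. ∎

## 4 The diagonalization phase

We now turn to general $n$. A CS decomposition will reduce $CA^{-1}B$ to a product $DH$ with $D$ diagonal. We need an SVD of $DH$ whose backward error is small relative to $H$.

The one-sided Jacobi method has this kind of backward error once it has converged; see Drmač and Veselić [9], and also Dopico and Moro [7]. To have an a priori bound on the number of steps, we use repeated Gram–Schmidt projections instead.

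**Algorithm 1** (Row-scaled SVD).

**Input:** A positive diagonal $D$ with smallest entry $d_{\min}$ and $\kappa(D)\le\epsilon^{-3}$, and a nonzero $m\times r$ matrix $H$, with $r\le m\le n$.

**Output:** $W$, $\Sigma$, and $U$ with $DH\approx W\Sigma U^T$.

1. Let $X=DH$ and $U=I$, and let $W$ and $\Sigma$ be empty.
2. Repeat ten times: $X=X-W(W^TX)$.
3. If $\|X\|_F\le\epsilon d_{\min}\|H\|_F$, discard $X$, pad $\Sigma$ with zeros, extend $W$ to $r$ columns with a QR decomposition, and go to Line 6.
4. Compute the singular values $t=t_1\ge t_2\ge\cdots$ and right singular vectors $G$ of $X$. Set $X=XG$, and apply $G$ to the corresponding columns of $U$.
5. For each $j$ with $t_j\ge t/2$, remove the column $\mathbf x_j$ from $X$, append $t_j$ to $\Sigma$, and append $\mathbf x_j/t_j$ to $W$. If $X$ has columns left, go to Line 2.
6. Sort $\Sigma$ in nonincreasing order, and permute $W$ and $U$ accordingly.

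**Lemma 5.** *Algorithm 1 takes $O(n^3\min\{n,\lambda\})$ operations. There exist $W$ with orthonormal columns and an orthogonal $U$ such that*
$$D(H+\delta H)=W\overline\Sigma U^T,\qquad\|\delta H\|\lesssim\epsilon\|H\|,\qquad\|\overline W-W\|+\|\overline U-U\|\lesssim\epsilon.$$

*Proof.* By homogeneity we may take $\|D\|=\|H\|=1$. Call one execution of Lines 2–5 a round. There are at most $r$ rounds. We maintain the exact identity
$$[\,\overline W\,\overline\Sigma,\ X\,]=D(H+\delta H)U,\tag{4}$$
where $U$ is the product of the exactly orthogonal matrices $G$ from Fact 3.

Assume that so far $\|\delta H\|\le1$ and $\|\overline W^T\overline W-I\|\le\sqrt\epsilon$. We show that each step changes $\delta H$ by $O_n(\epsilon)$, that the new entries of $\overline W^T\overline W-I$ are $O_n(\epsilon)$, and that each completed round ends with
$$\|\overline W^TX\|\lesssim\epsilon t,\qquad\|X\|\le0.55t,\qquad\min_i\overline\sigma_i\ge t/2.\tag{5}$$
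The polynomials in these bounds do not depend on the round. Hence the two assumptions persist.

We begin with orthogonality. Let $X_0,\dots,X_{10}$ be the iterates in Line 2, and put $a_j=\|\overline W^TX_j\|$ and $b_j=\|X_j\|$. For some $\omega\lesssim\epsilon$, the matrix $X_{j+1}$ is within $\omega b_j$ of $(I-\overline W\,\overline W^T)X_j$. Thus
$$a_{j+1}\le\sqrt\epsilon\,a_j+2\omega b_j,\qquad(1-\omega)b_j-2a_j\le b_{j+1}\le(1+\omega)b_j.\tag{6}$$
Let $\alpha_j=\max_{i\ge j}a_i$. Then $b_i\le2b_{10}+40\alpha_j$ for $i\ge j$, and so $\alpha_{j+1}\le2\sqrt\epsilon\,\alpha_j+4\omega b_{10}$. Since $\alpha_0\le3$,
$$a_{10}\le3\cdot2^{10}\epsilon^5+8\omega b_{10}.$$
If the test in Line 3 fails, then $b_{10}\ge\epsilon^4/(2\sqrt n)$, and therefore $a_{10}\lesssim\epsilon b_{10}$.

By Fact 3, the columns produced in Line 4 are $t_j\mathbf w_j+O_n(\epsilon t)$ for orthonormal vectors $\mathbf w_j$. Their inner products with the old columns of $\overline W$ are $O_n(\epsilon t)$. Line 5 divides only by numbers $t_j\ge t/2$. This proves the claim about $\overline W^T\overline W$ and the first two bounds in (5). By (6), the next value of $t$ is at most $0.6t$, which gives the third bound. As $t$ stays between $\epsilon^4/(3\sqrt n)$ and $3$, there are $O(\lambda)$ rounds.

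Next we bound the changes in $\delta H$. Line 2 does nothing in the first round. In a later round, let $t$ be the value from the previous round. Then (4) and (5) give $\|D^{-1}\overline W\|\le4/t$ and $\|D^{-1}X_j\|\le2$. By (5) and (6), the matrix $F_j=\mathrm{fl}(\overline W^TX_j)$ is $O_n(\epsilon t)$. Fact 1 gives
$$X_{j+1}-X_j=-\overline WF_j+E,\qquad|E|\lesssim\epsilon(|X_j|+|\overline W||F_j|).$$
Hence $D^{-1}(X_{j+1}-X_j)=O_n(\epsilon)$.

The errors from Lines 1, 4, and 5 are small relative to each row, so they are also $O_n(\epsilon)$ after multiplication by $D^{-1}$. The same is true of a matrix discarded in Line 3. By Fact 2, the columns added in that line keep $\overline W^T\overline W-I=O_n(\epsilon)$.

At termination we have $\overline W\,\overline\Sigma=D(H+\delta H)U$. Lemma 1 gives $\overline W=W(I+S)$ and $(I+S)\overline\Sigma=\overline\Sigma(I+S')$, with $S,S'=O_n(\epsilon)$. Therefore
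$$W\overline\Sigma U^T=D(H+\delta H)U(I+S')^{-1}U^T,$$
and we absorb the last three factors in $\delta H$. ∎

## 5 The triangularization phase

Let $\Theta$ be a diagonal floating-point matrix with nonincreasing entries in $[\epsilon/2,2/\epsilon]$. Define the exact matrices
$$D_s=(I+\Theta^2)^{-1/2},\qquad D_c=\Theta D_s.$$
Suppose that we are given $\overline W=W+O_n(\epsilon)$ with $W$ orthogonal. We want to compute approximations to orthogonal matrices $Z$ and $Y$ such that
$$Z\sim D_s^{-1}\widetilde W,\qquad Y\sim\Theta\widetilde W\tag{7}$$
for one orthogonal matrix $\widetilde W$ near $W$.

Fact 2 alone does not give this for a QR decomposition of $\Theta\overline W$, because it allows a perturbation of $W$ of order $\epsilon\kappa(\Theta)$. We describe two methods. The first applies $\Theta$ in well-conditioned steps.

**Algorithm 2** (Triangularization by small steps).

**Input:** $\Theta$ and $\overline W$ as above.

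**Output:** $\overline Z$ and $\overline Y$.

1. Let $K$ be the power of two with $\lambda\le K<2\lambda$. By repeated square roots, compute $\Delta_1=\dots=\Delta_K=D_s^{-1/K}$ and $\Delta_{K+1}=\dots=\Delta_{2K}=D_c^{1/K}$.
2. Let $\overline W_0=\overline W$. For $j=1,\dots,2K$, let $\overline W_j$ be the computed orthogonal factor in a QR decomposition of $\Delta_j\overline W_{j-1}$.
3. Return $\overline Z=\overline W_K$ and $\overline Y=\overline W_{2K}$.

As in a shadowing argument, we send one part of each rounding error forward and the other part backward. Neither part grows.

**Lemma 6.** *Algorithm 2 takes $O(n^3\lambda)$ operations. There are orthogonal $\widetilde W,Z,Y$ that satisfy (7) and are within $O_n(\lambda\epsilon)$ of $W,\overline Z,\overline Y$, respectively.*

*Proof.* Each exact $\Delta_j$ has nonincreasing entries in $[1/3,3]$, and these are computed with relative errors $O(\epsilon)$. Facts 1 and 2 therefore give
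$$\overline W_j\sim(I+E_j)\Delta_j\overline W_{j-1},\qquad E_j=O_n(\epsilon).$$
Let $\Gamma_j=\Delta_j\cdots\Delta_1$ and $\Gamma_0=I$, so that $\Gamma_K=D_s^{-1}$ and $\Gamma_{2K}=\Theta$. Starting from $L_0=0$ and $X_0=\overline W$, we construct strictly lower-triangular $L_j$ and nonsingular $X_j$ with
$$\overline W_j\sim(I+L_j)\Gamma_jX_j.\tag{8}$$

Put $L'=\Delta_jL_{j-1}\Delta_j^{-1}$, so that $\|L'\|_F\le\|L_{j-1}\|_F$ by Lemma 1. As long as $\|L_{j-1}\|_F\le1/2$, the same lemma gives
$$(I+L')^{-1}(I+E_j)(I+L')=(I+L'')(I+S_j),$$
where $L''$ is strictly lower triangular, $S_j$ is upper triangular, and both are $O_n(\epsilon)$. Then (8) holds with
$$I+L_j=(I+L')(I+L''),\qquad X_j=\Gamma_j^{-1}(I+S_j)\Gamma_jX_{j-1}.$$
Since $\|L_j\|_F\le\|L_{j-1}\|_F+2\|L''\|_F$, all $L_j$ are $O_n(\lambda\epsilon)$, and the construction continues up to $j=2K$.

For $i<j$, the diagonal matrix $\Gamma_j\Gamma_i^{-1}$ is nonincreasing. By Lemma 1,
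$$\Gamma_iX_j=\bigl(I+(\Gamma_j\Gamma_i^{-1})^{-1}S_j(\Gamma_j\Gamma_i^{-1})\bigr)\Gamma_iX_{j-1}=(I+O_n(\epsilon))\Gamma_iX_{j-1}.$$
Multiplying these relations and using (8) shows that, for every $i$,
$$\Gamma_iX_{2K}=(I+O_n(\lambda\epsilon))\Gamma_iX_i\sim(I+O_n(\lambda\epsilon))\overline W_i.$$
Orthonormalize the right-hand side with Lemma 1 for $i=0$, $K$, and $2K$. This gives $\widetilde W$, $Z$, and $Y$. ∎

The second method costs more for large $n$, but its errors do not contain the factor $\lambda$. It removes one column at a time. We write $W_{(m)}$ for the first $m$ columns of $W$. For a diagonal matrix $\Theta_m$, we define $D_{s,m}$ and $D_{c,m}$ in the same way as $D_s$ and $D_c$.

**Algorithm 3** (Triangularization by restriction).

**Input:** $\Theta$ and $\overline W$ as above.

**Output:** $\overline Z$ and $\overline Y$.

1. Let $\Theta_n=\Theta$, $\overline G_n=\overline W$, and $\overline Y_n=\overline Z_n=I$. For $m=n-1,\dots,1$, do Lines 2 and 3.
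2. Let $\overline H_m$ be the first $m$ columns of $\overline G_{m+1}$. Use Algorithm 1 to compute an SVD $\Theta_{m+1}\overline H_m\approx\overline F_m\Theta_m\overline G_m$.
3. Compute $\overline X_m=\overline W_{(m)}\overline G_m^T$, $\overline Y_m=\overline Y_{m+1}\overline F_m$, and $\overline Z_m=D_s\overline X_mD_{s,m}+D_c\overline Y_mD_{c,m}$.
4. For $m=1,\dots,n$, let column $m$ of $\overline Y$ be the normalized largest column of $\overline Y_m\overline Y_m^T-\overline Y_{m-1}\overline Y_{m-1}^T$, where $\overline Y_0$ is empty. Form $\overline Z$ in the same way.

**Lemma 7.** *Algorithm 3 takes $O(n^5)$ operations. There are orthogonal $\widetilde W,Z,Y$ that satisfy (7) and are within $O_n(\epsilon)$ of $W,\overline Z,\overline Y$, respectively.*

*Proof.* Let $G_n=W$ and $X_n=Y_n=I$. In step $m$, Lemma 5 gives
$$\Theta_{m+1}(H_m+E_m)=F_m\Theta_mG_m,\qquad E_m=O_n(\epsilon).$$
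Here $F_m$ has orthonormal columns, $G_m$ is orthogonal, and $H_m$ consists of the first $m$ columns of $G_{m+1}$. Define
$$X_m=X_{m+1}(H_m+E_m)G_m^T,\qquad Y_m=Y_{m+1}F_m.$$
By induction,
$$\Theta X_m=Y_m\Theta_m,\qquad Y_m^TY_m=I,\qquad X_mG_m=W_{(m)}+O_n(\epsilon).$$
In particular, $\Theta_m$ is nonsingular and $\kappa(\Theta_m)\le2\kappa(\Theta)\le\epsilon^{-3}$. Hence Lemma 5 applies in the next step as well.

The first of the three identities shows that
$$Z_m:=D_sX_mD_{s,m}+D_cY_mD_{c,m}=D_s^{-1}X_mD_{s,m},$$
and that
$$Z_m^TZ_m=D_{s,m}(X_m^TX_m+\Theta_m^2)D_{s,m}=I+O_n(\epsilon).$$
All factors in Line 3 have bounded norm, so $X_m$, $Y_m$, and $Z_m$ are computed to within $O_n(\epsilon)$.

The ranges of the $X_m$ are nested. Their images under $D_s^{-1}$ and $\Theta$ are exactly the ranges of the $Z_m$ and the $Y_m$. Choose orthogonal $\widetilde W,Z,Y$ whose leading columns span these three families. Then (7) holds, and suitable signs give $\widetilde W=W+O_n(\epsilon)$.

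Finally, the matrix in Line 4 is within $O_n(\epsilon)$ of $\mathbf y_m\mathbf y_m^T$, where $\mathbf y_m=Y\mathbf e_m$. The largest column of $\mathbf y_m\mathbf y_m^T$ has norm at least $n^{-1/2}$, so Line 4 returns $\pm\mathbf y_m+O_n(\epsilon)$. We choose the signs in $Y$ to match, and treat $Z$ in the same way. The cost is dominated by the $n-1$ calls of Algorithm 1. ∎

**Proposition 8.** *Use Algorithm 2 if $\lambda\le n^2$, and Algorithm 3 otherwise. Then the cost is $O(n^3\lambda)$, and (7) holds for orthogonal $\widetilde W,Z,Y$ within $O_n(\epsilon)$ of $W,\overline Z,\overline Y$.*

*Proof.* In the first case $\lambda\epsilon\lesssim\epsilon$, and in the second $n^5\le n^3\lambda$. ∎

## 6 The backward error of the computed Schur form

We can now state the complete algorithm. We scale $A$ and $C$ by powers of two so that their Frobenius norms lie in $[1/2,2]$, and undo this scaling in $A'$, $C'$, and $\Sigma$ at the end.

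**Algorithm 4** (Schur-form RSVD).

**Input:** Nonzero real $n\times n$ matrices $A$, $B$, and $C$.

**Output:** $P,Q,U,V$, upper-triangular $A',B',C'$, and a nonnegative diagonal $\Sigma$.

1. Compute the thin QR decomposition $[A;C]=XR_0$ and the CS decomposition of $X$, with the notation of Fact 4.
2. Let $\theta_i=\max\{c_i,\epsilon\}/\max\{s_i,\epsilon\}$. Permute the CS decomposition so that $\Theta=\operatorname{diag}(\theta_i)$ is nonincreasing, and let $T=Z_0^TR_0$.
3. Apply Algorithm 1 to $D=\Theta^{-1}$ and $H=P_0^TB$ to get $W$, $\Sigma$, and $U$. Reorder them so that $\Sigma$ is nondecreasing.
4. Compute $Z$ and $Y$ from $\Theta$ and $W$ as in Proposition 8.
5. Compute the RQ decomposition $Z^TT=RQ^T$.
6. Let $P=P_0Y$ and $V=V_0W$. Let $A'$, $B'$, and $C'$ be the upper-triangular parts of $P^TAQ$, $P^TBU$, and $V^TCQ$.

**Theorem 9.** *Let $A$, $B$, and $C$ be nonzero real $n\times n$ floating-point matrices of any ranks. Under the assumptions of Section 2, Algorithm 4 takes $O(n^3\log(1/\epsilon))$ operations in working precision. There exist orthogonal $P,Q,U,V$ and perturbations $\delta A,\delta B,\delta C$ for which the following assertions hold.*

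1. *The matrices*
$$A'=P^T(A+\delta A)Q,\qquad B'=P^T(B+\delta B)U,\qquad C'=V^T(C+\delta C)Q$$
*are upper triangular, and $A'$ is nonsingular.*
2. *The computed diagonal matrix is exact: $C'(A')^{-1}B'=\overline\Sigma$.*
3. *The backward errors satisfy $\|\delta A\|\lesssim\epsilon\|A\|$, $\|\delta B\|\lesssim\epsilon\|B\|$, and $\|\delta C\|\lesssim\epsilon\|C\|$.*
4. *The matrices $\overline P,\overline Q,\overline U,\overline V$ are within $O_n(\epsilon)$ of $P,Q,U,V$. Moreover, $\|\overline A'-A'\|\lesssim\epsilon\|A\|$, and likewise for $B'$ and $C'$.*

*Proof.* The cost follows from Lemma 5 and Proposition 8. Let $\Theta$ and $T$ denote the computed matrices, and note that $\|T\|\lesssim1$.

Fact 4 implies $c_i^2+s_i^2=1+O_n(\epsilon)$. Hence $\theta_i\in[\epsilon/2,2/\epsilon]$, and the exact matrices $D_c$ and $D_s$ defined from $\Theta$ are within $O_n(\epsilon)$ of $\operatorname{diag}(c_i)$ and $\operatorname{diag}(s_i)$. It follows that
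$$A=P_0D_cT+O_n(\epsilon),\qquad C=V_0D_sT+O_n(\epsilon).\tag{9}$$
Apply Lemma 5, and absorb the rounding errors in $\Theta^{-1}$ and $P_0^TB$ in its perturbation. We obtain orthogonal $W$ and $U$ with
$$P_0^T(B+\delta B_0)U=\Theta W\overline\Sigma,\qquad\|\delta B_0\|\lesssim\epsilon\|B\|.\tag{10}$$

Take $\widetilde W$, $Z$, and $Y$ from Proposition 8. By (7), the matrices
$$R_s=\widetilde W^TD_sZ,\qquad R_c=Y^TD_cZ$$
are nonsingular and upper triangular. Their norms are at most one, and $R_cR_s^{-1}=Y^T\Theta\widetilde W$.

By Fact 2, we have $Z^TTQ=R+O_n(\epsilon)$ with $Q$ orthogonal and $R$ upper triangular. We may assume that $R$ is nonsingular, since an arbitrarily small change of its diagonal preserves this relation. Put $P=P_0Y$ and $V=V_0\widetilde W$. Then (9) becomes
$$P^TAQ=R_cR+O_n(\epsilon),\qquad V^TCQ=R_sR+O_n(\epsilon).\tag{11}$$

It remains to account for the difference between $W$ and $\widetilde W$. By Lemma 1,
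$$\widetilde W^TW=(I+S)(I+L),$$
where $S$ is upper triangular, $L$ is strictly lower triangular, and both are $O_n(\epsilon)$. Because $\overline\Sigma$ is nondecreasing, the same lemma gives $(I+L)\overline\Sigma=\overline\Sigma(I+L')$ with $L'=O_n(\epsilon)$. Define the upper-triangular matrices
$$A'=R_cR,\qquad B'=R_cR_s^{-1}(I+S)\overline\Sigma,\qquad C'=(I+S)^{-1}R_sR.$$
Multiplying out gives $C'(A')^{-1}B'=\overline\Sigma$.

By (11), the matrices $A'$ and $C'$ are within $O_n(\epsilon)$ of $P^TAQ$ and $V^TCQ$. By (10),
$$P^T(B+\delta B_0)U=Y^T\Theta\widetilde W(I+S)(I+L)\overline\Sigma=B'(I+L'),$$
so $B'$ is within $O_n(\epsilon\|B\|)$ of $P^TBU$. Setting $\delta A=PA'Q^T-A$, and similarly for $B$ and $C$, proves the first three assertions.

The bounds on $\overline P,\overline Q,\overline U,\overline V$ follow from their construction. The three products in Line 6 are therefore within the stated distances of $A'$, $B'$, and $C'$. Taking upper-triangular parts does not increase these distances in the Frobenius norm. ∎

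In particular, the reciprocals of the diagonal entries of $\overline\Sigma$ are the exact restricted singular values of the perturbed triplet, with $1/0=\infty$. The theorem makes this claim for $\overline\Sigma$, and not for ratios of the diagonal entries of $\overline A'$, $\overline B'$, and $\overline C'$.

**Remark 10.** If $B=0$ or $C=0$, then $\Sigma=0$ and two QR or RQ decompositions suffice. For rectangular triplets, Zwaan's preprocessing phase [20, Sec. 3] isolates a square triplet by orthogonal transformations and three rank decisions. Suppose that it uses backward stable decompositions and discards parts of relative norm at most $\rho$. Applying Algorithm 4 to the square triplet and updating the bordering blocks then gives the full Schur form of [20, Thm. 7]. The relative backward errors are $\lesssim\epsilon+\rho$, where $n$ is now the largest dimension.

## 7 Conclusions

Under standard assumptions on the arithmetic and the underlying decompositions, the Schur-form RSVD of a square triplet can be computed backward stably in working precision, regardless of its conditioning. For $n=2$, Zwaan's kernel needs no extra precision to treat $A$ stably, provided that its swap is used with a fixed tolerance. Proposition 4 shows that the kernel can fail without the swap.

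Our bounds are normwise, and we have not optimized the polynomials in them or tested the algorithm numerically. They do not imply high relative accuracy for ill-conditioned restricted singular values. Two problems from [20] remain open: a convergence theory for the implicit Kogbetliantz iteration in floating-point arithmetic, and a reliable determination of the rank structure in the postprocessing phase.

## References

[1] Z. Bai and J. W. Demmel, *Computing the generalized singular value decomposition*, SIAM J. Sci. Comput. 14 (1993).

[2] Z. Bai, C.-R. Lee, R.-C. Li, and S. Xu, *Stable solutions of linear systems involving long chain of matrix multiplications*, Linear Algebra Appl. 435 (2011).

[3] A. W. Bojanczyk, L. M. Ewerbring, F. T. Luk, and P. Van Dooren, *An accurate product SVD algorithm*, Signal Process. 25 (1991).

[4] A. Bojanczyk and P. Van Dooren, *On propagating orthogonal transformations in a product of 2×2 triangular matrices*, in Numerical Linear Algebra, de Gruyter, 1993.

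[5] D. Chu, L. De Lathauwer, and B. De Moor, *On the computation of the restricted singular value decomposition via the cosine-sine decomposition*, SIAM J. Matrix Anal. Appl. 22 (2000).

[6] B. De Moor and G. H. Golub, *The restricted singular value decomposition: properties and applications*, SIAM J. Matrix Anal. Appl. 12 (1991).

[7] F. M. Dopico and J. Moro, *A note on multiplicative backward errors of accurate SVD algorithms*, SIAM J. Matrix Anal. Appl. 25 (2004).

[8] Z. Drmač, *New accurate algorithms for singular value decomposition of matrix triplets*, SIAM J. Matrix Anal. Appl. 21 (2000).

[9] Z. Drmač and K. Veselić, *New fast and accurate Jacobi SVD algorithm. I*, SIAM J. Matrix Anal. Appl. 29 (2008).

[10] E. S. Gawlik, Y. Nakatsukasa, and B. D. Sutton, *A backward stable algorithm for computing the CS decomposition via the polar decomposition*, SIAM J. Matrix Anal. Appl. 39 (2018); arXiv:1804.09002.

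[11] G. Golub, K. Sølna, and P. Van Dooren, *Computing the SVD of a general matrix product/quotient*, SIAM J. Matrix Anal. Appl. 22 (2000).

[12] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[13] R. Huang, *RSVD*, version 1.0.0, MATLAB Central File Exchange, no. 182283.

[14] E. Anderson et al., *LAPACK Users' Guide*, 3rd ed., SIAM, 1999.

[15] D. E. Stewart, *A new algorithm for the SVD of a long product of matrices and the stability of products*, Electron. Trans. Numer. Anal. 5 (1997).

[16] G. W. Stewart, *On graded QR decompositions of products of matrices*, Electron. Trans. Numer. Anal. 3 (1995).

[17] J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon Press, 1965.

[18] H. Zha, *The restricted singular value decomposition of matrix triplets*, SIAM J. Matrix Anal. Appl. 12 (1991).

[19] H. Zha, *A numerical algorithm for computing the restricted singular value decomposition of matrix triplets*, Linear Algebra Appl. 168 (1992).

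[20] I. N. Zwaan, *Towards a more robust algorithm for computing the restricted singular value decomposition*, arXiv:2002.04828 (2020).
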